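\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dmin}{d_{\textnormal{min}}}
\newcommand{\CW}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\te}{\mathsf{T}}
\newcommand{\PML}{P_{\mathsf{ML}}}
\newcommand{\Pmc}{P_{\mathsf{BDD}}^{\textnormal{mc}}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{On the Lowest Error Rate Achievable with\\ Two Bounded Distance Decoding Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error-and-erasure decoding of a binary code can be carried out with two steps of bounded distance decoding (BDD) of radius $t$. We determine how well the same two steps can be used when the test patterns are arbitrary functions of the channel reliabilities. At every signal-to-noise ratio (SNR), the transmitted codeword is most likely to be found by decoding the hard decision and a copy with a suitable number of least reliable bits flipped. We derive the exact high-SNR exponent of this choice on the Gaussian channel. For minimum distance $2t+1$, two steps can be asymptotically as good as maximum likelihood decoding if and only if $t\le 6$. As $t\to\infty$, the best high-SNR gain over BDD tends to a constant between $2.43$ and $2.48$\,dB, whereas threshold erasing gains at most $1.38$\,dB, with or without anchor bits. For long primitive BCH codes with $t\ge2$, the converse also covers code-blind decoders whose second step depends on the result of the first.
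\end{abstract}

\section{Introduction}
Miao, Mandelbaum, J\"akel, and Schmalen~\cite{miao} analyze an error-and-erasure decoder (EaED) for binary Bose--Chaudhuri--Hocquenghem (BCH) codes. It fills the erasures with a random pattern and with its complement, and applies bounded distance decoding (BDD) to both words. A variant, EaED$^{\mathsf a}$, also rejects candidates that contradict very reliable \emph{anchor bits}. Both improve on BDD, but a gap to maximum likelihood (ML) decoding remains. We ask how much of this gap can be closed without a third BDD step.

Decoding with few trials goes back to Forney~\cite{forney} and Chase~\cite{chase}. One erasure trial with the best threshold gains about $1.4$\,dB at high signal-to-noise ratio (SNR)~\cite{senger09}, and~\cite{senger10} optimizes the number of erasures for each received word. Closest to our work is limited-trial Chase decoding, which flips several numbers of least reliable bits. It reaches the ML exponent with about $\dmin/4$ trials~\cite{arico}, with about $\dmin/8$ or $\dmin/12$ dynamically chosen trials~\cite{weberITW,weberGC}, and with $O(\dmin^{2/3})$ or $O(\dmin^{1/2+\varepsilon})$ trials~\cite{weberfossorier,tang}. Flipping the least reliable bits, and letting their number depend on the received word, are ideas from this line of work, in which two trials already suffice for the smallest distances. Recent papers~\cite{janz,cardinale} treat the choice of test patterns as a maximum coverage problem and use greedy or heuristic designs.

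We solve the coverage problem for two patterns and every reliability vector (Theorem~\ref{th:opt}). This yields a lower bound on the frame error rate (FER) of all reliability-based two-trial decoders, which is achieved within a factor of two at every SNR. Theorem~\ref{th:adaptive} extends the bound to adaptive decoders that do not know which of the equivalent codes is in use. We then find the exact high-SNR exponent and show that it exceeds $2t+1$ precisely for $t\le6$ (Theorems~\ref{th:exp} and~\ref{th:values}). For large $t$, it is strictly larger than what threshold erasing, adaptive erasing, or any fixed pair of Chase patterns can achieve (Theorem~\ref{th:compare}). To our knowledge, neither the optimality among all pairs nor these exact limits were known. Table~\ref{tab:gain} gives an overview.

\begin{table}[t]
\caption{High-SNR gain over BDD in the limit $t\to\infty$.\newline All but the last row use two BDD steps.}
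\label{tab:gain}
\centering
\begin{tabular}{lc}
\toprule
Decoder & Gain (dB)\\
\midrule
EaED and EaED$^{\mathsf a}$, any thresholds & $\le1.38$\\
Any fixed pair of Chase patterns & $\le1.94$\\
EaED, any reliability-based erasing rule & $\le2.07$\\
Best reliability-based two-trial decoder & in $(2.43,2.48)$\\
ML decoding, $\dmin=2t+1$ & $3.01$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notations}: Vectors are boldface, $[n]:=\{1,\dots,n\}$, and $[0]:=\emptyset$. For $A\subseteq[n]$, we write $\bm 1_A$ for its indicator vector and $A^c$ for its complement. The symmetric difference is $\sd$, and $d(\cdot,\cdot)$ is the Hamming distance.

\section{Preliminaries}
Let $t\ge1$, and let $\CW$ be a binary linear code of length $n\ge2t+2$ with $\dmin\ge2t+1$. BDD returns the codeword within distance $t$ of its input if there is one, and fails otherwise.

A uniformly random codeword $\bm x$ is sent, and $\tilde y_i=(-1)^{x_i}+n_i$ is received, with independent $n_i\sim\mathcal N(0,\sigma^2)$. Let $\bm h$ be the hard decision, $r_i:=|\tilde y_i|$ the reliabilities, and $\cE:=\{i:h_i\ne x_i\}$ the error set. The noise energy is
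\begin{equation}\label{eq:N}
N(\bm r,\cE)=\textstyle\sum_i(1-r_i)^2+4\sum_{i\in\cE}r_i .
\end{equation}
The pair $(\bm r,\cE)$ is independent of $\bm x$ and has density
\begin{equation}\label{eq:density}
(2\pi\sigma^2)^{-n/2}\exp\big(-N(\bm r,\cE)/(2\sigma^2)\big).
\end{equation}
Given $\bm r$, the events $i\in\cE$ are therefore independent, with probabilities $p_i=1/(1+\mathrm e^{2r_i/\sigma^2})\le\frac12$. When $\bm r$ is given, we number the positions such that $r_1\le\dots\le r_n$.

A \emph{two-trial decoder} applies BDD to $\bm h+\bm 1_A$ and $\bm h+\bm 1_B$ for two \emph{test patterns} $A,B\subseteq[n]$. By an arbitrary rule, it then outputs one of the codewords found or declares a failure. A failure counts as a frame error. Neither trial returns $\bm x$ if and only if
\[
|\cE\sd A|>t\quad\text{and}\quad|\cE\sd B|>t,
\]
in which case we say that $(A,B)$ \emph{misses} $\cE$. The decoder is \emph{reliability-based} if $(A,B)$ is determined by $\bm r$ and by independent randomness. The rule may depend on $\CW$ and $\sigma$.

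The EaED is of this type. It erases $S=\{i:r_i\le\te\}$, and its random filling amounts to a uniformly random $A\subseteq S$ and $B=S\setminus A$. Anchor bits change only the final selection.

For a fixed code, the \emph{exponent} of a probability $P$ is $\lim_{\sigma\to0}-2\sigma^2\ln P$. Upper and lower bounds on an exponent refer to the limit superior and inferior, respectively. The FER of BDD has exponent $t+1$, and the FER $\PML$ of ML decoding has exponent $\dmin$. An exponent $\Ex$ thus corresponds to a gain of $10\log_{10}(\Ex/(t+1))$\,dB over BDD. We use two elementary facts.

\textbf{Fact 1:} The event $N\ge\Ex$ has exponent $\Ex$, because $N/\sigma^2$ is chi-square distributed.

\textbf{Fact 2:} Suppose that every neighborhood of a point $\bm r^\circ$ contains a set of positive volume with the following property. For each $\bm r$ in it and each $\sigma$, the decoder misses some $\cE$ with $N(\bm r^\circ,\cE)\le\Ex$, with probability at least $2^{-n}$ over its own randomness. Then the miss probability has exponent at most $\Ex$. This follows by integrating~\eqref{eq:density}, as $N$ is continuous in $\bm r$.

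\section{Analysis of Two-trial Decoding}
\subsection{Optimal Test Patterns}
Given $\bm r$, the pair $(\emptyset,[\ell])$ misses with probability
\begin{multline*}
M_\ell(\bm r)=\textstyle\sum_{a=0}^{\ell}P\big(|\cE\cap[\ell]|=a\,\big|\,\bm r\big)\\
\cdot P\big(|\cE\setminus[\ell]|>t-\min(a,\ell-a)\,\big|\,\bm r\big).
\end{multline*}
Define $P^\star:=\mathbb E\big[\min_{1\le\ell\le2t+1}M_\ell(\bm r)\big]$, which depends only on $n$, $t$, and $\sigma$.

\begin{theorem}\label{th:opt}
For all $\sigma$, $\bm r$, and $A,B\subseteq[n]$, the conditional probability that $(A,B)$ misses is at least $M_\ell(\bm r)$, where $\ell$ is the element of $[2t+1]$ closest to $|A\sd B|$. Hence, every reliability-based two-trial decoder satisfies
\[
\mathrm{FER}\ge\max(P^\star,\PML).
\]
The decoder that uses $(\emptyset,[\ell])$ with $\ell$ minimizing $M_\ell(\bm r)$, and outputs the most likely codeword found, satisfies $\mathrm{FER}\le P^\star+\PML$.
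\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\textbf{Remark 1}: The proof uses only that the errors are conditionally independent with $\frac12\ge p_1\ge\dots\ge p_n$. It therefore applies to every binary-input memoryless symmetric channel, including quantized ones.

\subsection{Adaptive Decoders}
One might hope to gain by choosing the second word after seeing the first result. Some restriction is then necessary, since a decoder that knows the code could compute the ML codeword and pass it to the BDD.

We call a two-trial decoder \emph{code-blind} if it is run unchanged with the BDD of each equivalent code $\pi(\CW)+\bm a$, where $\pi$ is a coordinate permutation and $\bm a\in\mathbb F_2^n$. Both words may depend on $\tilde{\bm y}$ and on independent randomness, and the second may depend on the first BDD result. The FER is averaged over uniform $\pi$ and $\bm a$.

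As in~\cite{miao}, let $\Pmc(u)$ be the probability that BDD miscorrects a uniformly random error pattern of weight $u$. Let $\kappa:=\max_{t<u<n-t}\Pmc(u)$.

\begin{theorem}\label{th:adaptive}
For every $\sigma$, a code-blind two-trial decoder has
\[
\mathrm{FER}\ge(1-\kappa)\big(P^\star-P(|\cE|\ge n/2-t)\big).
\]
For primitive narrow-sense BCH codes of fixed designed distance $2t+1$, we have $\kappa\to1/t!$ as $n\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:adaptive}.
\end{proof}

\section{The Optimal Error Exponent}
\subsection{Decoding Algorithm}\label{sec:algo}
At high SNR, there is no need to evaluate $M_\ell$. Let $m:=2t+2$ and, for $0\le s\le t$,
\[
\cF_s:=[s]\cup\{2s+2,\dots,t+s+2\}\subseteq[m].
\]
The \emph{max-min decoder} needs only the $m$ smallest reliabilities to choose its patterns, and does not use $\sigma$.

\textbf{Step 1:} Choose $s$ maximizing $\sum_{i\in\cF_s}r_i$.

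\textbf{Step 2:} Apply BDD to $\bm h$ and to $\bm h+\bm 1_{[2s+1]}$.

\textbf{Step 3:} Output the most likely codeword found, if any.

\subsection{Exponent and Comparison with ML Decoding}
With~\eqref{eq:N} summed over $m$ coordinates, define the convex program
\begin{equation}\label{eq:Et}
\Ex_t:=\min_{0\le r_1\le\dots\le r_m\le1}\ \max_{0\le s\le t}N(\bm r,\cF_s).
\end{equation}
The choice $\bm r=\bm 0$ shows that $\Ex_t\le2t+2$.

\begin{theorem}\label{th:exp}
The exponent of $P^\star$ is $\Ex_t$. The max-min decoder finds $\bm x$ in Step~2 whenever $N<\Ex_t$. Its FER has exponent $\min(\Ex_t,\dmin)$, which no reliability-based two-trial decoder exceeds.
\end{theorem}
\begin{proof}
Fix $\ell\in[2t+1]$ and $s=\lfloor\ell/2\rfloor$. The pair $(\emptyset,[\ell])$ misses
\begin{equation}\label{eq:G}
\mathcal G_\ell:=[s]\cup\{\ell+1,\dots,\ell+t+1-s\}.
\end{equation}
We claim that $\mathcal G_\ell$ has the least energy among all missed sets. Let $\cE$ be missed, $a=|\cE\cap[\ell]|$, and $a'=\min(a,\ell-a)\le s$. Then $\cE$ has at least $a'$ elements in $[\ell]$ and at least $t+1-a'$ outside. Since $\bm r$ is sorted,
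\[
\sum_{i\in\cE}r_i\ge\sum_{i=1}^{a'}r_i+\sum_{i=\ell+1}^{\ell+t+1-a'}r_i\ge\sum_{i\in\mathcal G_\ell}r_i ,
\]
which proves the claim. Note that $\mathcal G_{2s+1}=\cF_s$ and $N(\bm r,\mathcal G_{2s})\le N(\bm r,\cF_s)$.

A miss of the max-min decoder thus requires $N\ge\max_sN(\bm r,\cF_s)$. Replace $r_i$ by $\min(r_i,1)$ for $i\le m$ and by $1$ for $i>m$. This preserves the order and increases no $N(\bm r,\cF_s)$, so the maximum is at least $\Ex_t$. By Fact~1, the miss probability of this decoder, and hence $P^\star$, has exponent at least $\Ex_t$.

Conversely, let $\bm r^\circ$ be a minimizer of~\eqref{eq:Et}, padded with ones. Then $N(\bm r^\circ,\mathcal G_\ell)\le\Ex_t$ for every $\ell\in[2t+1]$. Fact~2, applied to the sorted vectors near $\bm r^\circ$, shows that $P^\star$ has exponent at most $\Ex_t$.

Finally, a frame error of the max-min decoder implies a miss or an ML error. Together with Theorem~\ref{th:opt}, this gives the last statement.
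\end{proof}

For large $t$, the value of~\eqref{eq:Et} is governed by a scalar quantization problem. For a random variable $R$ with values in $[0,1]$, let
\[
D(R):=\min_{a,b\in\mathbb R}\mathbb E\big[\min(|R-a|,|R-b|)\big]
\]
be the least mean absolute error of a two-level quantizer, and set
\[
\eta:=\sup_R\big(2D(R)-\mathbb E[R^2]\big),\qquad\gamma:=2-2\eta .
\]

\begin{theorem}\label{th:values}
The exponent $\Ex_t$ satisfies
\begin{align}
\Ex_t&\ge2t+1+\tfrac1{50}&&\text{for }t\le6,\label{eq:small}\\
\Ex_t&\le2t+1-\tfrac7{121}&&\text{for }t\ge7.\label{eq:large}
\end{align}
Moreover, $\gamma(t+1)\le\Ex_t\le\gamma(t+1)+4$ for all $t$, where $1.752<\gamma<1.767$. For $t=2$, we have $\Ex_2=41/7$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:values}.
\end{proof}

\begin{corollary}\label{cor:six}
Fix a code with $\dmin=2t+1$ and let $\sigma\to0$. If $t\le6$, the max-min decoder has $\mathrm{FER}/\PML\to1$. If $t\ge7$, then $\mathrm{FER}/\PML$ grows exponentially in $1/\sigma^2$ for every reliability-based two-trial decoder. The latter also holds for code-blind two-trial decoders if $\kappa<1$ and $n>6t+4$.
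\end{corollary}
\begin{proof}
For $t\le6$, the miss probability is $o(\PML)$ by~\eqref{eq:small}. For $t\ge7$, combine $\mathrm{FER}\ge P^\star$ with~\eqref{eq:large}. If $n>6t+4$, then $P(|\cE|\ge n/2-t)$ has exponent at least $n/2-t>\Ex_t$, so this term is negligible in Theorem~\ref{th:adaptive}.
\end{proof}

As an example, consider the $[255,239,5]$ BCH code studied in~\cite{miao}. The second trial flips the $1$, $3$, or $5$ least reliable bits, according to which of
\[
r_2+r_3+r_4,\qquad r_1+r_4+r_5,\qquad r_1+r_2+r_6
\]
is largest. The miss exponent is $41/7\approx5.86$, so the decoder is asymptotically ML. The next theorem shows that EaED and EaED$^{\mathsf a}$ have exponent below $4.12$ for this code.

\section{Limits of Erasing and of Fixed Patterns}
\begin{theorem}\label{th:compare}
For any final selection rule, and even if the parameters are tuned to $\sigma$, the FER exponent is at most
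\begin{enumerate}
\item $(24-16\sqrt2)(t+1)$ for EaED and EaED$^{\mathsf a}$;
\item $\frac{25}{16}(t+1)+\frac9{16}$ for two patterns that are fixed sets of reliability ranks;
\item $\frac{103}{64}(t+1)+4$ for EaED with an erasure set that is an arbitrary function of $\bm r$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

The three slopes are about $1.373$, $1.563$, and $1.609$, all below $\gamma$. The first corresponds to the known gain of threshold erasing~\cite{senger09}. Neither anchor bits nor the ability of EaED to decode beyond the minimum distance raises it. The second bound is below $2t+1$ for $t\ge3$, so fixed patterns cannot give Corollary~\ref{cor:six}.

\textbf{Remark 2}: Part of the gain is available with two bits per received symbol. Keep the signs of the erased bits and use them as the filling, i.e., decode $\bm h$ and $\bm h':=\bm h+\bm 1_S$. By Step~2 of Appendix~\ref{app:opt}, this never misses more often than random filling. Now take $\te=\frac14$ and select the candidate minimizing
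\[
W(\bm c):=16\,d(\bm h,\bm c)+9\,d(\bm h',\bm c).
\]
A correct erased bit, a wrong erased bit, and a wrong unerased bit contribute at least $9$, $16$, and $25$ to $16N$, respectively. Hence, $W(\bm x)\le16N$. If $W(\bm x)<\frac{25}2(2t+1)$, one trial returns $\bm x$, and every other codeword has $W(\bm c)\ge25\dmin-W(\bm x)>W(\bm x)$. The FER exponent is therefore at least $\frac{25}{32}(2t+1)$, which is a gain of more than $1.93$\,dB for large $t$.

\section{Conclusion}
We identified the best reliability-based pair of BDD inputs at every SNR and computed its exponent. Two trials can be asymptotically ML for odd minimum distances up to $13$, and not beyond. The gains in dB are high-SNR limits for a fixed code. We have not evaluated how much of them is realized at a given operating point, for which Theorem~\ref{th:opt} provides the benchmark.

\appendices
\section{Optimal Pair of Test Patterns}\label{app:opt}
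We condition on $\bm r$ and modify $(A,B)$ in four steps, none of which increases the miss probability. Let $X_i=-1$ if $i\in\cE$ and $X_i=1$ otherwise, and let $X_A:=\sum_{i\in A}X_i$.

\textbf{Step 1} (disjoint patterns): A position $i\in A\cap B$ adds one to both distances with probability $1-p_i$. After removing it from both sets, it does so with probability $p_i\le1-p_i$, independently of the other positions. We may thus assume $A\cap B=\emptyset$, and $S:=A\sd B$ is unchanged. Since $2|\cE\sd A|=n+X_A-X_{A^c}$, there is no miss if and only if
\begin{equation}\label{eq:cover}
|X_A-X_B|+X_{S^c}\ge n-2t .
\end{equation}

\textbf{Step 2} (replace $(A,B)$ by $(\emptyset,S)$): We first show that
\begin{equation}\label{eq:skew}
P(X_A=a)\ge P(X_A=-a)\quad\text{for }a>0,
\end{equation}
and likewise for $B$. Generate $X_i$ as the constant $1$ with probability $1-2p_i$ and as a fair sign otherwise. Given these choices, $X_A=j+Z$, where $j\ge0$ and $Z$ is a sum of fair signs. The numbers $a-j$ and $-a-j$ have the same parity, and the first is no farther from zero. Unimodality of the binomial coefficients gives~\eqref{eq:skew}.

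Condition on $|X_A|=a$ and $|X_B|=b$. If $ab=0$, then $|X_A+X_B|=|X_A-X_B|$. Otherwise, the two signs are independent and each is positive with probability at least $\frac12$, so they agree with probability at least $\frac12$. Both $|X_A+X_B|$ and $|X_A-X_B|$ take the values $|a-b|$ and $a+b$. The former takes the larger value when the signs agree, and the latter when they disagree. Hence, $|X_S|$ stochastically dominates $|X_A-X_B|$. Both are independent of $X_{S^c}$, so the replacement does not decrease the probability of~\eqref{eq:cover}.

\textbf{Step 3} (move $S$ to the least reliable positions): Suppose that $j<i$, $i\in S$, and $j\notin S$, and compare $S$ with $(S\setminus\{i\})\cup\{j\}$. Condition on all other coordinates and let $Z=X_{S\setminus\{i\}}$. If $X_i=X_j$, the left side of~\eqref{eq:cover} is the same for both sets. If $X_i\ne X_j$, then up to a common term it equals $|Z-1|+1$ for the set containing the erroneous position, and $|Z+1|-1\le|Z-1|+1$ for the other set. Since $p_j(1-p_i)\ge p_i(1-p_j)$, the exchange does not decrease the probability of~\eqref{eq:cover}. Repeating it leads to $S=[\ell]$ with $\ell=|A\sd B|$.

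\textbf{Step 4} (range of $\ell$): The choice $\ell=1$ is at least as good as $\ell=0$. For $\ell\ge2t+1$, the events $|\cE|\le t$ and $|\cE\sd[\ell]|\le t$ are disjoint. The probability of the second is nonincreasing in $\ell$, by the argument of Step~1. Thus, $\ell=2t+1$ is at least as good as any larger value.

Averaging over $\bm r$ and the decoder's randomness gives $\mathrm{FER}\ge P^\star$, and $\mathrm{FER}\ge\PML$ holds for every decoder. The upper bound is the usual list argument~\cite{janz}: if $\bm x$ is found but a more likely codeword is selected, then ML decoding errs as well. Ties have probability zero.\hfill$\square$

\section{Code-blind Decoders}\label{app:adaptive}
\subsection{Lower Bound}
Since $\bm a$ is uniform, $\bm x$ is uniform on $\mathbb F_2^n$ and independent of $\pi$, and the code in use is $\bm x+\pi(\CW)$. It follows that $\bm h=\bm x+\bm 1_{\cE}$, the pair $(\bm r,\cE)$, and $\pi$ are mutually independent.

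Let $A$ be the first pattern, and let $B$ be the pattern that the decoder would use after a BDD failure. Both are functions of $\bm r$, $\bm h$, and the decoder's randomness. Write $\{A,A^c\}=\{A',A''\}$ with $|A''|\ge n/2$. Let $G$ be the event that $(A',B)$ misses $\cE$ and $|\cE|<n/2-t$. As $\bm h$ acts as independent randomness, Theorem~\ref{th:opt} gives
\[
P(G)\ge P^\star-P(|\cE|\ge n/2-t).
\]
On $G$, we have $|\cE\sd A'|>t$ and $|\cE\sd A''|\ge|A''|-|\cE|>t$. These two numbers sum to $n$, so $u:=|\cE\sd A|$ satisfies $t<u<n-t$.

Condition on everything except $\pi$. Then $\pi^{-1}(\bm 1_{\cE\sd A})$ is a uniformly random word of weight $u$, so the first BDD fails with probability $1-\Pmc(u)\ge1-\kappa$. In that case, the second trial uses $B$ and does not return $\bm x$. This proves the bound.

\subsection{Miscorrections of Long BCH Codes}
The value $1/t!$ is classical (cf.~\cite{mceliece}). We include the standard character sum argument because we need uniformity in $u$. Let $n=2^b-1$, with $t$ fixed and $b$ large. Then $|\CW^\perp|=(n+1)^t$, and by the Carlitz--Uchiyama bound, each nonzero weight $w$ of $\CW^\perp$ satisfies $|w-2^{b-1}|\le(t-1)2^{b/2}$ \cite[Ch.~9]{ms}. In particular, $|n-2w|\le2t\sqrt n$.

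Let $K_j(w)$ be the coefficient of $z^j$ in $f(z)=(1-z)^w(1+z)^{n-w}$. Expanding the indicator of $\CW$ in characters gives, for $u>t$,
\[
\Pmc(u)=\frac1{|\CW^\perp|}\sum_{\bm v\in\CW^\perp}\frac{K_u(\mathrm{wt}(\bm v))}{\binom nu}\sum_{j=0}^tK_j(\mathrm{wt}(\bm v)).
\]
The term $\bm v=\bm 0$ contributes $(n+1)^{-t}\sum_{j\le t}\binom nj\to1/t!$.

For the other terms, $|f(z)|\le(1+|z|^2)^{n/2}(1+|z|)^{2t\sqrt n}$. Cauchy's estimate on $|z|=\sqrt{j/n}$ yields
\[
|K_j(w)|\le\mathrm e^{j/2+2t\sqrt j}(n/j)^{j/2},\qquad j\ge1 .
\]
The inner sum is therefore $O(n^{t/2})$. Using $\binom nu\ge(n/u)^u$ and $\mathrm e/4<1$, we obtain
\[
|K_u(w)|\big/\tbinom nu\le\mathrm e^{2t\sqrt u}(\mathrm eu/n)^{u/2}=O(n^{-(t+1)/2})
\]
uniformly for $t<u\le n/4$. For $n/4<u\le n/2$, the estimate on $|z|=1$ gives $|K_u(w)|\le2^{n/2+2t\sqrt n}$, whereas $\binom nu\ge2^{0.8n}$ for large $n$. The ratio is invariant under $u\mapsto n-u$. Hence, the terms $\bm v\ne\bm 0$ contribute $O(n^{-1/2})$ in total, uniformly for $t<u<n-t$.\hfill$\square$

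\section{Evaluation of the Exponent}\label{app:values}
\subsection{Reformulation}
List the reliabilities in~\eqref{eq:Et} in decreasing order, $\rho_j:=r_{m+1-j}$, and let $\nu_j:=\rho_j-\rho_{j+1}\ge0$ with $\rho_{m+1}:=0$. Replace $s$ by the odd number $v:=m-2s-1\in[m-1]$.

Assign the sign $-1$ to the positions in $\cF_s$ and $+1$ to the others. In decreasing order of reliability, the signs form runs $+,-,+,-$ of lengths $\frac{v-1}2$, $\frac{v+1}2$, $s+1$, and $s$. The sum of the first $j$ signs is thus
\[
S_v(j)=\min(j,\ |j-v|-1,\ m-j).
\]
Summation by parts gives $N(\bm r,\cF_s)=m+\|\bm\rho\|^2-2\Gamma_v$, where $\Gamma_v:=\sum_j\nu_jS_v(j)$. Therefore,
\[
\Lambda_t:=m-\Ex_t=\max_{\bm\rho}\big(2\min_v\Gamma_v-\|\bm\rho\|^2\big).
\]

\begin{lemma}\label{lem:dual}
The sequence $\Lambda_t$ is nondecreasing. If a probability vector $(w_v)$ and a vector $\bm g\in\mathbb R^m$ satisfy $\sum_vw_vS_v(j)\le g_1+\dots+g_j$ for all $j\in[m]$, then $\Lambda_t\le\|\bm g\|^2$.
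\end{lemma}
\begin{proof}
Append two zeros to $\bm\rho$. For $j\le m$, no $S_v(j)$ decreases, and the new index has $S_{m+1}(j)=\min(j,m-j)$, which is at least each of the old values. This proves the first claim. For the second, $\min_v\Gamma_v\le\sum_vw_v\Gamma_v\le\langle\bm g,\bm\rho\rangle$, and $2\langle\bm g,\bm\rho\rangle-\|\bm\rho\|^2\le\|\bm g\|^2$.
\end{proof}

\subsection{Small Values of $t$}
\textbf{Case $t=6$:} Take $20(w_1,w_3,w_5,w_7,w_9)=(4,6,2,3,5)$, the other weights being zero, and
\[
20\bm g=(12,8,7,7,5,5,4,4,2,0,0,0,0,0).
\]
Multiplied by $20$, the two sides of the condition in Lemma~\ref{lem:dual} are as follows.
\begin{center}
\footnotesize\setlength{\tabcolsep}{2.8pt}
\begin{tabular}{l|*{14}{c}}
\toprule
$j$&1&2&3&4&5&6&7&8&9&10&11&12&13&14\\
\midrule
left&12&20&24&34&34&38&42&52&54&54&50&40&20&0\\
right&12&20&27&34&39&44&48&52&54&54&54&54&54&54\\
\bottomrule
\end{tabular}
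\end{center}
Thus, $\Lambda_6\le392/400=49/50$, and monotonicity gives~\eqref{eq:small}.

\textbf{Case $t=7$:} Let $\theta=8/121$ and
\[
\bm r=\theta\,(0,0,0,0,0,2,2,2,2,2,4,4,4,5,7,10).
\]
Then $\sum_ir_i=44\theta$ and $\|\bm r\|^2=242\theta^2$. For $s=0,\dots,7$, the sums $\sum_{i\in\cF_s}r_i/\theta$ are $8,10,14,14,14,13,14,14$. By~\eqref{eq:N},
\[
\Ex_7\le16-32\theta+242\theta^2=16-\tfrac{128}{121}.
\]
Thus, $\Lambda_7\ge128/121$, and monotonicity gives~\eqref{eq:large}.

\textbf{Case $t=2$:} The vector $\bm r=(0,0,1,1,1,2)/7$ gives $N(\bm r,\cF_s)=41/7$ for all $s$. Conversely, take $14(w_1,w_3,w_5)=(5,6,3)$ and $14\bm g=(4,2,2,2,0,0)$. The values of $14\sum_vw_vS_v(j)$ are $4,6,2,10,8,0$, so Lemma~\ref{lem:dual} gives $\Lambda_2\le1/7$.

\subsection{Large Values of $t$}
For real $V\in[0,m]$, define
\[
\phi_V(y):=\min(y,|y-V|,m-y),\quad\Phi(V):=\textstyle\sum_j\nu_j\phi_V(j).
\]
Each $V$ is within distance $1$ of an odd $v\in[m-1]$, and then $S_v\le\phi_V$. Also, $S_v\ge\phi_v-1$ and $\sum_j\nu_j\le1$. Hence,
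\begin{equation}\label{eq:Phi}
\min_v\Phi(v)-1\le\min_v\Gamma_v\le\Phi(V)\quad\text{for all }V.
\end{equation}

Let $R_{\bm\rho}$ be a uniformly chosen entry of $\bm\rho$. An optimal two-level quantizer separates the $V$ largest entries from the rest, for some integer $V$, and represents each group by a median. Within a group, a gap $\nu_j$ is counted once for each entry on its smaller side, i.e., $\phi_V(j)$ times. So $mD(R_{\bm\rho})$ is the minimum of $\Phi$ over the integers in $[0,m]$, and~\eqref{eq:Phi} gives
\[
mD(R_{\bm\rho})-1\le\min_v\Gamma_v\le mD(R_{\bm\rho}).
\]
The right inequality implies $\Lambda_t\le\eta m$. Given any $R$, replace its quantile function by its infimum on each of $m$ intervals of equal length. This produces some $R_{\bm\rho}\le R$ with $\mathbb E[R-R_{\bm\rho}]\le1/m$. Then $D(R_{\bm\rho})\ge D(R)-1/m$ and $\mathbb E[R_{\bm\rho}^2]\le\mathbb E[R^2]$, so $\Lambda_t\ge\eta m-4$. This proves $\gamma(t+1)\le\Ex_t\le\gamma(t+1)+4$.

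\textbf{Upper bound on $\gamma$:} Let $\theta=17/103$, and let $R/\theta$ take the values $6,5,3,2,1,0$ with probabilities $(1,1,2,4,8,8)/24$. The five splits into an upper and a lower group have mean absolute errors $(20,17,17,17,17)\cdot\theta/24$, and $\mathbb E[R^2]=103\theta^2/24$. Therefore, $\eta\ge289/2472$ and $\gamma<1.767$.

\textbf{Lower bound on $\gamma$:} Let $\mu=m/7$ and
\[
\psi:=(2\phi_\mu+3\phi_{2\mu}+4\phi_{4\mu})/9 .
\]
Let $\beta(y)$ equal $1,\frac59,\frac13,\frac15,0$ on the five consecutive intervals with endpoints $y/\mu=0,\frac12,1,2,\frac92,7$, and let $\Psi(y):=\int_0^y\beta$. Both $\psi$ and $\Psi$ are linear between the following points.
\begin{center}
\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|*{8}{c}}
\toprule
$y/\mu$&0&0.5&1&2&4&4.5&5.5&7\\
\midrule
$9\psi/\mu$&0&4.5&7&10&12&14.5&13.5&0\\
$9\Psi/\mu$&0&4.5&7&10&13.6&14.5&14.5&14.5\\
\bottomrule
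\end{tabular}
\end{center}
Hence, $\psi\le\Psi$, and~\eqref{eq:Phi} gives
\[
\min_v\Gamma_v\le\sum_j\nu_j\Psi(j)=\int_0^m\beta(y)\rho_{\lceil y\rceil}\,\mathrm dy .
\]
Using $2\beta\rho-\rho^2\le\beta^2$, we obtain
\[
\Lambda_t\le\tfrac m7\big(\tfrac12+\tfrac{25}{162}+\tfrac19+\tfrac1{10}\big)=\tfrac{701}{5670}\,m .
\]
Letting $m\to\infty$ yields $\eta\le701/5670$ and $\gamma>1.752$.\hfill$\square$

\section{Erasing and Fixed Patterns}\label{app:compare}
Suppose that there are $e$ erasures and $u$ unerased errors with $2u+e\ge m$. A filling with $\lfloor e/2\rfloor$ wrong bits leaves more than $t$ errors in both words. Thus, EaED misses with probability at least $2^{-n}$.

\textbf{Case 1:} Let $\te_0=3-2\sqrt2$. If $\te\ge\te_0$, it suffices that $m$ given positions have $r_i\le\te_0$. This event has exponent $m(1-\te_0)^2$. If $\te<\te_0$, it suffices that $t+1$ given positions are in error with $r_i>\te_0$. This event has exponent $(t+1)(1+\te_0)^2$. Both values equal $(24-16\sqrt2)(t+1)$.

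\textbf{Case 2:} By Theorem~\ref{th:opt}, it suffices to consider $(\emptyset,[\ell])$ for each of the finitely many $\ell\in[2t+1]$. Let $s=\lfloor\ell/2\rfloor$. Set $r_i^\circ=0$ for $i\le s$, $r_i^\circ=\frac14$ for $s<i\le\ell+t+1-s$, and $r_i^\circ=1$ otherwise. The missed set~\eqref{eq:G} has energy
\[
s+\tfrac9{16}(\ell-s)+\tfrac{25}{16}(t+1-s)\le\tfrac{25}{16}(t+1)+\tfrac9{16},
\]
and Fact~2 applies.

\textbf{Case 3:} Let $q=\lfloor m/8\rfloor\ge(m-6)/8$. On $[m]$, let $\bm r^\circ$ take the values $0,\frac18,\frac14,\frac12,1$ with multiplicities $m-8q$, $4q$, $2q$, $q$, and $q$. Pad it with ones. Then $\sum_{i\le m}(r_i^\circ)^2=23q/16$. The function
\[
H(b):=\textstyle\sum_{i\le m}\min(r_i^\circ,|r_i^\circ-b|)
\]
is concave between consecutive values of this list. It equals $5q/2$ at $b=0$ and $3q/2$ at the other four values, so $H\ge3q/2$ on $[0,1]$.

For any erasure set, let $U$ be the set of unerased positions in $[m]$. Let $\cE$ consist of the $\lceil|U|/2\rceil$ positions of $U$ with the smallest $r_i^\circ$. Then $2u+e\ge m$. With $b$ a median of $(r_i^\circ)_{i\in U}$, or $b=0$ if $U$ is empty, we have
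\begin{align*}
\sum_{i\in[m]\setminus\cE}r_i^\circ-\sum_{i\in\cE}r_i^\circ&\ge\sum_{i\in[m]\setminus U}r_i^\circ+\sum_{i\in U}|r_i^\circ-b|-1\\
&\ge H(b)-1,
\end{align*}
where the term $-1$ accounts for the median when $|U|$ is odd. Consequently,
\[
N(\bm r^\circ,\cE)\le m+\tfrac{23}{16}q-3q+2\le\tfrac{103}{64}(t+1)+4 .
\]
Such a set $\cE$ exists for whichever erasure set the decoder chooses near $\bm r^\circ$, so Fact~2 completes the proof.\hfill$\square$

\begin{thebibliography}{14}
\bibitem{miao} S.~Miao, J.~Mandelbaum, H.~J\"akel, and L.~Schmalen, ``On the error rate of binary BCH codes under error-and-erasure decoding,'' arXiv:2509.24794, 2025.
\bibitem{forney} G.~D. Forney, Jr., ``Generalized minimum distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, pp.~125--131, 1966.
\bibitem{chase} D.~Chase, ``A class of algorithms for decoding block codes with channel measurement information,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, pp.~170--182, 1972.
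\bibitem{senger09} C.~Senger, V.~Sidorenko, and V.~Zyablov, ``On generalized minimum distance decoding thresholds for the AWGN channel,'' arXiv:0903.3204, 2009.
\bibitem{senger10} C.~Senger, V.~R. Sidorenko, S.~Schober, M.~Bossert, and V.~V. Zyablov, ``Adaptive single-trial error/erasure decoding for binary codes,'' arXiv:1004.3372, 2010.
\bibitem{arico} G.~Aric\`o and J.~H. Weber, ``Limited-trial Chase decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{weberITW} J.~H. Weber, ``Dynamic Chase decoding algorithm,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2003.
\bibitem{weberGC} J.~H. Weber, ``Low-complexity Chase-like bounded-distance decoding algorithms,'' in \emph{Proc. IEEE GLOBECOM}, 2003.
\bibitem{weberfossorier} J.~H. Weber and M.~P.~C. Fossorier, ``Limited-trial Chase-like algorithms achieving bounded-distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, pp.~3318--3323, 2004.
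\bibitem{tang} Y.~Tang and X.~Huang, ``A note on limited-trial Chase-like algorithms achieving bounded-distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{janz} T.~Janz, S.~Oberm\"uller, A.~Zunker, and S.~ten Brink, ``Chase-like decoding: Test-pattern design and performance analysis,'' arXiv:2605.08081, 2026.
\bibitem{cardinale} A.~Cardinale, W.~Song, B.~Chen, A.~Alvarado, A.~Burg, and Y.~Shen, ``Maximum coverage Chase decoder for optical interconnects,'' arXiv:2606.11401, 2026.
\bibitem{mceliece} R.~J. McEliece and L.~Swanson, ``On the decoder error probability for Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~5, pp.~701--703, 1986.
\bibitem{ms} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\end{thebibliography}
\end{document}
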